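# OPSRL-SSP Revisited: An Elementary Proof of Minimax-Optimal Regret for Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound $\tilde{\mathcal O}(B_\star\sqrt{SAK}+B_\star S^2A)$ of Xu, Wei and Chen for OPSRL-SSP, an optimistic posterior-sampling algorithm for stochastic shortest path (SSP) problems. Here $B_\star$ bounds the optimal expected cost, and $S$, $A$ and $K$ count states, actions and episodes. The algorithm, its parameters and the assumptions are unchanged. We view each posterior sample as an average of observations with independent gamma weights. Its accuracy then follows from one moment generating function, and its optimism from Markov's inequality and one integration by parts. A single supermartingale turns these two facts into the regret bound. No result on Dirichlet tails, KL concentration or regret is imported.

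## 1 Introduction

In an SSP problem, an agent pays a cost at every step until it reaches a goal. When the transitions are unknown, its worst-case regret over $K$ episodes is $\Omega(B_\star\sqrt{SAK})$ [1]. Algorithms with exploration bonuses attain this rate up to logarithmic factors and lower-order terms [2, 3], while the first guarantee for posterior sampling was larger by a factor $\sqrt S$ [4]. Xu, Wei and Chen [5] introduced OPSRL-SSP to remove that factor.

Their analysis, the only one we know for this algorithm, has two demanding parts. Optimism rests on the Gaussian lower bound for Dirichlet tails of Tiapkin et al. [6], which is proved by the saddle-point method. The regret bound then passes through two intermediate transition models, a comparison of variances, and three self-bounding inequalities. We ask:

**Does the guarantee for OPSRL-SSP have a short proof from first principles?**

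We show that it does. The proof has three ingredients, compared with the original ones in Table 1.

- **Direct concentration.** With one gamma weight per observation, the data and the posterior noise form a single sum of independent variables. A sampled transition vector can therefore be compared directly with the true one.
- **Elementary optimism.** A sample is optimistic exactly when a weighted gamma sum is nonpositive. The pseudo-observations carry the largest coefficients, so the sum is close to normal whatever the data are. An additive approximation at one standard deviation is enough.
- **One supermartingale.** A quadratic potential absorbs all variance terms within each step, including the variance of its own increment. Cumulative variances never appear.

**Table 1.** Tools used in the two proofs.

| Step | Xu, Wei and Chen [5] | This paper |
|---|---|---|
| Model error | Three-term split, KL and Dirichlet deviation bounds, two-case variance comparison | One Chernoff bound (Lemma B.1) |
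| Optimism | Cited bounds for Dirichlet tails, Beta tails and $\mathcal K_{\inf}$ | Integration by parts and Markov's inequality (Section B.2) |
| Regret | Two Freedman events, a total-variance lemma, three self-bounding inequalities | A one-step inequality that telescopes (Lemma B.4) |

**Related Work.** Random weights on observations go back to the Bayesian bootstrap [7], and gamma representations are a standard route to Dirichlet upper tails [6, 8]. Agrawal and Jia [9] obtained optimism from a normal approximation, using Beta variables and the Berry–Esseen theorem, at the price of a factor depending on $S$. The sharp tail bounds of [6, 10] avoid that loss through complex analysis. Our normal approximation is an instance of Stein's method [11]. The mean-one products in Section B.2 are those underlying $\mathcal K_{\inf}$ deviation bounds [12].

Splitting the model error around $V^\star$ is standard since [13]. The horizon-free analyses [2, 3, 14] control the resulting variances by recursion over higher moments. The closest precedent for our regret argument is the finite-horizon, bonus-based analysis of Lee and Oh [15]. From it we take two ideas: a free parameter that separates variances from visit counts, and quadratic corrections that absorb the variances. Goo and Hong [16] also telescope squared value differences, in expectation, to bound Bayesian regret. Our contraction step follows [5], and our epoch count is a variant of the one in [4, 5].

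## 2 Preliminaries

### 2.1 Stochastic Shortest Path

An instance has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, a start state $s_{\rm init}$ and a goal $g\notin\mathcal S$. The costs $c(s,a)\in[0,1]$ are known, with minimum $c_{\min}$. The transition laws $p(\cdot|s,a)$ on $\mathcal S^+=\mathcal S\cup\{g\}$ are unknown. A policy is *proper* if it reaches $g$ almost surely from every state. We write $V^\star$ for the optimal expected cost, with $V^\star(g)=0$, and $pf=\sum_xp(x)f(x)$.

### 2.2 Assumptions and Regret Definition

**Assumption 1.** A proper policy exists, every improper policy has infinite cost from some state, and $\max_sV^\star(s)\le B_\star$ for a known $B_\star\ge1$.

Under this assumption the Bellman equation holds [17]:
$$V^\star(s)=\min_a\{c(s,a)+p(\cdot|s,a)V^\star\}.$$

At step $t$ the agent plays $a_t$ in $s_t$, pays $c_t=c(s_t,a_t)$ and observes $s_t'\sim p(\cdot|s_t,a_t)$. If $s_t'=g$, the episode ends and $s_{t+1}=s_{\rm init}$. Otherwise $s_{t+1}=s_t'$. Let $T_K\le\infty$ be the total length of $K$ episodes. The regret is
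$$R_K=\sum_{t=1}^{T_K}c_t-KV^\star(s_{\rm init}).$$

### 2.3 Empirical Counts and Posterior Model

Let $n_t(s,a)$ count the visits to $(s,a)$ before step $t$. Add a pseudo-state $s_0$ and put $\tilde{\mathcal S}=\mathcal S^+\cup\{s_0\}$. Fix $\delta\in(0,1)$. For a pair visited $n$ times, the inflation and the pseudo-count are
$$\kappa=2\log\frac{12SA}{\delta}+6\log\big(e\pi(2n+1)\big),\qquad n_0=\Big\lceil\kappa\big(c_0+\log_{17/16}(1+n/\kappa)\big)\Big\rceil .$$
The absolute constant $c_0$ that [5] takes from [6] exceeds $10^4$. We need only $c_0\ge700$.

Let $N=n+n_0$. Let $X_1,\dots,X_N$ list the $n$ observed successors followed by $n_0$ copies of $s_0$. A *candidate* is a Dirichlet vector on $\tilde{\mathcal S}$ with parameters $\#\{i:X_i=x\}/\kappa$, where a zero parameter gives zero mass. By the usual gamma construction of the Dirichlet law, a candidate can be written as
$$q=\frac1G\sum_{i=1}^NG_i\,\delta_{X_i},\qquad G=\sum_{i=1}^NG_i. \tag{1}$$
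Here the $G_i$ are independent gamma variables of shape $1/\kappa$ and rate $1$, independent of the data. The total $G$ is independent of the ratios $(G_i/G)_i$, and hence of $q$.

## 3 The OPSRL-SSP Algorithm

### 3.1 Algorithm Design

We restate Algorithm 1 of [5]. With $\Phi$ the standard normal distribution function, set
$$\gamma=\frac{\Phi(-1)}2>0.079,\qquad J_t=\left\lceil\frac{\log(4SA\pi^2t^2/\delta)}{-\log(1-\gamma)}\right\rceil .$$
Epoch $\ell$ begins at step $t_\ell$ in episode $k_\ell$. Initially $t_1=k_1=1$ and $K_0=0$.

1. **Sample.** For every $(s,a)$, draw $J_{t_\ell}$ independent candidates $q^j_\ell(\cdot|s,a)$ from the current data.
2. **Plan.** With boundary values $V_\ell(g)=0$ and $V_\ell(s_0)=-2B_\star$, solve
$$V_\ell(s)=\min_{a,j}\{c(s,a)+q_\ell^j(\cdot|s,a)V_\ell\},\qquad s\in\mathcal S. \tag{2}$$
3. **Act.** Play the minimizing actions, with ties broken by any fixed rule. Before step $t$, in episode $k$, check whether $n_t(s,a)>2n_{t_\ell}(s,a)$ for some pair, or $k-k_\ell>K_{\ell-1}$. If so, set $K_\ell=k-k_\ell$ and begin the next epoch.

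Almost surely every candidate gives positive mass to $s_0$. The right side of (2) is therefore a monotone sup-norm contraction on $\mathbb R^{\mathcal S}$, and its iterates converge to $V_\ell$ from any starting point.

### 3.2 Regret Analysis

**Theorem 1 (Regret Bound; Theorem 1 of [5]).** *Let Assumption 1 hold and let $c_{\min}>0$. For every $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, OPSRL-SSP completes $K$ episodes and*
$$R_K\le CB_\star\Big(\sqrt{SAK\iota^3}+S^2A\iota^3\Big),\qquad \iota=\log\frac{eB_\star SAK}{c_{\min}\delta}.$$
*The constant $C$ depends only on the absolute constant $c_0$.*

**Remark 1 (Logarithmic Factors).** The $\tilde{\mathcal O}$ bound of [5] also contains logarithms of $1/c_{\min}$; see the proof of their Lemma B.14. Appendix D shows that this algorithm admits no bound independent of $c_{\min}$.

**Remark 2 (Fixed Test Functions).** Two steps of [5] need additional justification. The leading term of their Lemma B.12 contains a KL radius $\beta^{KL}\ge S$, which is later treated as logarithmic. Their Dirichlet deviation event concerns the planned value function, which depends on the same samples. We apply Lemma B.1 only to $V^\star$ and to indicators of states, so neither issue arises.

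**Extension to Zero-Cost SSPs.** The second theorem of [5] follows by the usual cost perturbation.

**Theorem 2 (Zero Costs).** *Let Assumption 1 hold and let $0<\epsilon\le1$. Run OPSRL-SSP with costs $\max\{c,\epsilon\}$ and a bound $B_\epsilon\ge1$ on the perturbed optimal values. Let $T_\star$ be the largest expected hitting time of an optimal policy for the original costs. With probability at least $1-\delta$, the regret for the original costs satisfies*
$$R_K\le\tilde{\mathcal O}\big(B_\epsilon\sqrt{SAK}+B_\epsilon S^2A\big)+K\epsilon T_\star .$$

### 3.3 Proof Sketch for Theorem 1

**Step 1: Concentration.** By (1), $G\cdot(q-p)f$ is a sum of independent variables for any fixed $f$. A Chernoff bound controls $(q-p)f$ in terms of the true variance of $f$.

**Step 2: Optimism.** Take $f=V^\star$, extended by $V^\star(s_0)=-2B_\star$, and condition on the data. Inflation keeps the mean of the sum below one standard deviation, and the pseudo-count makes the sum nearly normal. Each candidate is thus optimistic with probability at least $\gamma$. Taking the best of $J_t$ candidates gives $V_\ell\le V^\star$.

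**Step 3: Telescoping.** After rescaling, consider the potential
$$\Psi_\ell=V_\ell-\eta(V^\star)^2-(V^\star-V_\ell)^2 .$$
At a pair with $n$ visits, its decrease pays for a $(1-2\eta)$ fraction of the cost, up to an error $\tilde{\mathcal O}((S+1/\eta)/(n+1))$. Summing gives regret $B_\star\cdot\tilde{\mathcal O}(\eta K+SA/\eta+S^2A)$, and we optimize $\eta$.

## 4 Conclusion

The regret guarantee of OPSRL-SSP needs neither sharp Dirichlet tail estimates nor bounds on cumulative variance. The gamma representation supplies both accuracy and optimism, and one potential converts them into regret. The term $B_\star S^2A$ comes from a single coordinatewise estimate in Lemma B.4, which is the step to improve for a smaller lower-order term.

## References

[1] A. Cohen, H. Kaplan, Y. Mansour, A. Rosenberg. Near-optimal regret bounds for stochastic shortest path. ICML, 2020.

[2] J. Tarbouriech, R. Zhou, S. S. Du, M. Pirotta, M. Valko, A. Lazaric. Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. NeurIPS, 2021.

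[3] L. Chen, M. Jafarnia-Jahromi, R. Jain, H. Luo. Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. NeurIPS, 2021.

[4] M. Jafarnia-Jahromi, L. Chen, R. Jain, H. Luo. Online learning for stochastic shortest path model via posterior sampling. arXiv preprint, 2021.

[5] Y. Xu, X. Wei, C. Chen. OPSRL-SSP: optimistic posterior sampling for stochastic shortest path with minimax-optimal regret. arXiv:2611.11337, 2026.

[6] D. Tiapkin et al. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. NeurIPS, 2022.

[7] D. B. Rubin. The Bayesian bootstrap. Annals of Statistics, 1981.

[8] C. Riou, J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. ALT, 2020.

[9] S. Agrawal, R. Jia. Posterior sampling for reinforcement learning: worst-case regret bounds. arXiv:1705.07041.

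[10] D. Belomestny, P. Ménard, A. Naumov, D. Tiapkin, M. Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056, 2023.

[11] C. Stein. *Approximate Computation of Expectations.* IMS, 1986.

[12] A. Garivier, H. Hadiji, P. Ménard, G. Stoltz. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. JMLR, 2022.

[13] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[14] Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.

[15] H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.

[16] T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

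[17] D. P. Bertsekas, J. N. Tsitsiklis. An analysis of stochastic shortest path problems. Mathematics of Operations Research, 1991.

# Appendix

## A Notation and Preliminaries

**Units.** In Appendix B we divide all costs and values by $3B_\star$, which does not change the actions played. Then $V^\star\in[0,\frac13]$ on $\mathcal S^+$. We set $V^\star(s_0)=V_\ell(s_0)=-\frac23$ and $p(s_0|s,a)=0$.

**Randomness.** For each pair, draw in advance an i.i.d. sequence of successors, whose $i$-th term is revealed at the $i$-th visit. For each pair and each $(t,j,n)$, form a candidate (1) from the first $n$ successors and fresh gamma weights. An epoch starting at step $t$ uses the candidates indexed by $(t,j,n_t(s,a))$ with $j\le J_t$. Weights with index $t$ are unused before step $t$, so this construction reproduces the law of the algorithm.

**Steps.** Let $\ell(t)$ be the epoch of step $t$ and let $p_t=p(\cdot|s_t,a_t)$. Let $q_t$ be the candidate attaining the minimum in (2), so that $V_{\ell(t)}(s_t)=c_t+q_tV_{\ell(t)}$.

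Fix a deterministic integer $T$, to be chosen at the end, and put
$$\tau=\min\{T,T_K\},\qquad L=\log(eSAT/\delta).$$
All implied constants depend only on $c_0$.

## B Detailed Proofs for OPSRL-SSP

### B.1 Concentration Event

**Lemma B.1 (Deviation of a Candidate).** *Let $q$ be formed as in (1) from $n\ge0$ i.i.d. draws from $p$. Fix $u>0$ and a function $f$ on $\tilde{\mathcal S}$ with values in an interval of length $1$. With probability at least $1-2e^{-u}$ over data and weights,*
$$|(q-p)f|\le\sqrt{b\operatorname{Var}_p(f)}+b,\qquad b=\frac{8(n_0+\kappa u)}{N}.$$

*Proof.* We may assume $pf=0$, so that $|f|\le1$. Put $v=\operatorname{Var}_p(f)$ and let $0<\lambda\le\frac12$. The total $G$ is independent of $q$ and has mean $N/\kappa$. Jensen's inequality and the gamma moment generating function give
$$\mathbb E\,e^{\lambda(N/\kappa)\,qf}\le\mathbb E\,e^{\lambda G\,qf}=\prod_{i=1}^N\mathbb E\Big[\big(1-\lambda f(X_i)\big)^{-1/\kappa}\Big]\le\Big(2^{n_0}(1+2\lambda^2v)^n\Big)^{1/\kappa}.$$
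The last step uses the concavity of $x^{1/\kappa}$ and the bound $(1-x)^{-1}\le1+x+2x^2\le2$ for $|x|\le\frac12$.

By Markov's inequality, $qf\le2\lambda v+b/(8\lambda)$ with probability at least $1-e^{-u}$. For $1/\lambda=2+4\sqrt{v/b}$, the right side is at most $\sqrt{bv}+b$. Apply the same argument to $-f$. ∎

We use the lemma for $V^\star$ and the $S+2$ indicators of states, for all pairs, and for all $t\le T$, $j\le J_t$ and $n<T$. With $u=\log(8(S+3)SAT^2J_T/\delta)$, the total failure probability is at most $\delta/4$.

In this range $n_0+\kappa u=\mathcal O(L^2)$ and $N\ge n+1$. The doubling rule ensures $n_t(s_t,a_t)\le2n_{t_{\ell(t)}}(s_t,a_t)$. Hence there is a constant $C_1$ such that, with
$$b_t=\frac{C_1L^2}{n_t(s_t,a_t)+1},$$
the following holds with probability at least $1-\delta/4$, for all $t\le\tau$ and $x\in\tilde{\mathcal S}$:
$$|(q_t-p_t)V^\star|\le\sqrt{b_t\operatorname{Var}_{p_t}(V^\star)}+b_t,\qquad |q_t(x)-p_t(x)|\le\sqrt{b_tp_t(x)}+b_t. \tag{3}$$

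### B.2 Optimism Guarantee

**Lemma B.2 (Sign of a Gamma Sum).** *Let $y_1,\dots,y_N\in[-1,1]$ be fixed and put $\sigma=(\kappa^{-1}\sum_iy_i^2)^{1/2}$. If $\sigma^2\ge700$ and $\kappa^{-1}\sum_iy_i\le\sigma$, then $\mathbb P(\sum_iG_iy_i\le0)\ge\gamma$.*

*Proof.* Define
$$Z=\frac1\sigma\sum_iy_i\Big(G_i-\frac1\kappa\Big),\qquad W=\frac1{\sigma^2}\sum_iy_i^2G_i .$$
It suffices to show $\mathbb P(Z\le-1)\ge\gamma$. Note that $\mathbb EW=1$ and $\operatorname{Var}(W)=\sigma^{-4}\kappa^{-1}\sum_iy_i^4\le\sigma^{-2}$.

For Lipschitz $F$, integration by parts against the gamma density gives $\mathbb E[(G_i-1/\kappa)F(G_i)]=\mathbb E[G_iF'(G_i)]$. Applying this in each coordinate yields $\mathbb E[Zh(Z)]=\mathbb E[Wh'(Z)]$ for Lipschitz $h$.

With $\varphi$ the standard normal density, take
$$h(z)=\frac{\Phi(\min\{z,-1\})\,\big(1-\Phi(\max\{z,-1\})\big)}{\varphi(z)}.$$
This function is continuous, and $h'(z)-zh(z)=\mathbf 1\{z\le-1\}-\Phi(-1)$ for $z\ne-1$. Also $0\le h(z)\le(1-\Phi(|z|))/\varphi(z)\le1/|z|$, so $|h'|\le2$. Since $Z$ has a density,
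$$|\mathbb P(Z\le-1)-2\gamma|=\big|\mathbb E[(1-W)h'(Z)]\big|\le\frac2\sigma<0.076<\gamma .\qquad∎$$

**Proposition B.3 (Anytime Optimism).** *With probability at least $1-\delta/8$, every epoch satisfies*
$$-\tfrac23\le V_\ell\le V^\star. \tag{4}$$

*Proof.* **Data.** Fix a pair with transition law $p$, fix a count $n$, and put
$$y_i=\frac{V^\star(X_i)-pV^\star}{pV^\star+2/3},\qquad i\le N.$$
By (1), $qV^\star\le pV^\star$ exactly when $\sum_iG_iy_i\le0$. The first $n$ coefficients are independent, centered and at most $\frac12$ in absolute value. The last $n_0$ equal $-1$, so $\sigma^2\ge n_0/\kappa\ge700$. The other hypothesis of Lemma B.2 reads
$$\sum_{i\le N}y_i\le\Big(\kappa\sum_{i\le N}y_i^2\Big)^{1/2}. \tag{5}$$

This is trivial for $n=0$. For $n\ge1$ and $m\in\{1,\dots,n\}$, let $\lambda_m=1/(1+\sqrt{m/\kappa})$. Each product $\prod_{i\le n}(1+\lambda_my_i)$ is positive with mean $1$. With probability at least $1-ne^{-\kappa/2}$, all $n$ products are therefore at most $e^{\kappa/2}$.

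On that event, choose $m=\lfloor\sum_{i\le n}y_i^2\rfloor+1\le n$. Take logarithms and use $\log(1+x)\ge x-\frac{x^2}{2(1-\lambda_m)}$ for $x\ge-\lambda_m$. This gives
$$\sum_{i\le n}y_i\le\frac{\lambda_m\,m}{2(1-\lambda_m)}+\frac{\kappa}{2\lambda_m}=\sqrt{\kappa m}+\frac\kappa2 .$$
Including the pseudo-observations lowers the sum by $n_0\ge\kappa/2$ and raises the sum of squares to at least $m$. This proves (5). The probability that (5) fails for some pair and some $n$ is at most
$$\frac\delta{12}\sum_{n\ge1}\frac{n}{(e\pi(2n+1))^3}\le\frac\delta{12}.$$

**Candidates.** Condition on successor sequences for which (5) always holds, and on all weights with time index less than $t$. This determines the counts at step $t$ and whether an epoch starts there. If one does, Lemma B.2 shows that a given pair has no candidate with $qV^\star\le pV^\star$ with probability at most
$$(1-\gamma)^{J_t}\le\frac{\delta}{4SA\pi^2t^2}.$$
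Summing over pairs and over $t$ gives $\delta/24$.

**Values.** Outside these two failure events, the operator in (2) maps $V^\star$ to a function at most $V^\star$. Costs are nonnegative, so it maps the constant $-\frac23$ to a function at least $-\frac23$. Iterating this monotone contraction from both starting points gives (4). ∎

### B.3 Derivation of the Regret Bound

Fix a deterministic $\eta\in(0,\frac14]$ and define, on $\mathcal S^+$,
$$\Psi_\ell=V_\ell-\eta(V^\star)^2-(V^\star-V_\ell)^2 .$$
We have $\Psi_\ell(g)=0$, and (4) implies $-2\le\Psi_\ell\le V^\star\le\frac13$.

**Lemma B.4 (One-Step Inequality).** *Suppose that (3) holds at step $t$ and that (4) holds for $\ell=\ell(t)$. Put*
$$\xi_t=(1-2\eta)c_t+\Psi_\ell(s_t')-\Psi_\ell(s_t)-12(S+1/\eta)\,b_t .$$
*Then $\mathbb E_{s_t'\sim p_t}\,e^{\eta\xi_t/10}\le1$.*

*Proof.* We drop the indices $t$ and $\ell$. Let $D=V^\star-V$, which takes values in $[0,1]$ on $\tilde{\mathcal S}$, and let
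$$w=\eta\operatorname{Var}_p(V^\star)+\operatorname{Var}_p(D).$$

**Model error.** Apply (3), and then $\sqrt{xy}\le x/6+3y/2$ to each square root:
$$\begin{aligned}
(p-q)V&=(p-q)V^\star+\sum_{x\in\tilde{\mathcal S}}\big(q(x)-p(x)\big)\big(D(x)-pD\big)\\
&\le\sqrt{\eta\operatorname{Var}_p(V^\star)\cdot b/\eta}+b+\sum_{x\in\tilde{\mathcal S}}\Big(\sqrt{p(x)(D(x)-pD)^2\cdot b}+b\Big)\\
&\le\frac w6+\frac52\Big(\frac1\eta+S+2\Big)b\\
&\le\frac w6+4\Big(S+\frac1\eta\Big)b\;=:\;E .
\end{aligned}$$
The last line uses $S+1/\eta\ge5$.

**Drift.** Since $V(s)=c+qV$, we obtain $V(s)-pV\ge c-E$. The Bellman equation gives $V^\star(s)-pV^\star\le c$. Subtracting, $D(s)-pD\le E$.

For any $f:\mathcal S^+\to[0,1]$,
$$p[f^2]-f(s)^2=\operatorname{Var}_p(f)-\big(f(s)-pf\big)\big(f(s)+pf\big)\ge\operatorname{Var}_p(f)-2\big(f(s)-pf\big)_+ .$$
Using this for $f=V^\star$ and $f=D$ gives
$$\begin{aligned}
\Psi(s)-p\Psi&\ge(c-E)+\eta\big(\operatorname{Var}_p(V^\star)-2c\big)+\big(\operatorname{Var}_p(D)-2E\big)\\
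&=(1-2\eta)c+\frac w2-12\Big(S+\frac1\eta\Big)b .
\end{aligned}$$
Equivalently, $\xi\le\Psi(s')-p\Psi-w/2$.

**Fluctuation.** Write $\Psi=\big(V^\star-\eta(V^\star)^2\big)-\big(D+D^2\big)$. The first bracket is a $1$-Lipschitz function of $V^\star$, and the second is a $3$-Lipschitz function of $D$. Therefore
$$\operatorname{Var}_p(\Psi)\le2\operatorname{Var}_p(V^\star)+18\operatorname{Var}_p(D)\le5w/\eta .$$
Let $\lambda=\eta/10$, so that $\lambda|\Psi-p\Psi|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\,e^{\lambda\xi}\le\exp\big(\lambda^2\cdot5w/\eta-\lambda w/2\big)=1.\qquad∎$$

**Lemma B.5 (Number of Epochs).** *The number $M$ of epochs begun by step $\tau$ satisfies $M\le\eta K+\mathcal O(SAL/\eta)$.*

*Proof.* When a pair triggers the doubling rule, its count plus one has at least doubled during the epoch. So at most $SA\log_2T$ of the first $M-1$ epochs end this way, and each of the others has $K_\ell>K_{\ell-1}$.

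The nonnegative integers $K_1,\dots,K_{M-1}$ thus form at most $1+SA\log_2T$ strictly increasing runs. Each run has at most $1+1/\eta$ entries that do not exceed $1/\eta$. Since $\sum_\ell K_\ell\le K$, at most $\eta K$ entries exceed $1/\eta$. ∎

**Proof of Theorem 1.**

**Step 1: The supermartingale.** Set $\xi_t=0$ if $t>T_K$ or if the hypotheses of Lemma B.4 fail at step $t$. Both conditions are determined by the algorithm's history before $s_t'$ is revealed. Successive conditioning gives $\mathbb E\exp(\frac\eta{10}\sum_{t\le T}\xi_t)\le1$. By Markov's inequality,
$$\sum_{t\le T}\xi_t\le10L/\eta$$
except with probability $e^{-L}\le\delta/2$. With probability at least $1-\delta$, this bound holds together with (3) and (4). We work on that event.

**Step 2: Summation.** The potential telescopes within each episode and epoch. Each episode start contributes at most $V^\star(s_{\rm init})$, and each arrival at the goal contributes $0$. Each epoch change within an episode contributes at most $3$, as does the last step. Hence
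$$\sum_{t\le\tau}\big(\Psi_{\ell(t)}(s_t)-\Psi_{\ell(t)}(s_t')\big)\le KV^\star(s_{\rm init})+3M .$$
A harmonic sum for each pair gives $\sum_{t\le\tau}b_t=\mathcal O(SAL^3)$. Combining these bounds with Step 1 and Lemma B.5,
$$(1-2\eta)\sum_{t\le\tau}c_t\le KV^\star(s_{\rm init})+3\eta K+\mathcal O\big((S+1/\eta)SAL^3\big).$$
Use $(1-2\eta)^{-1}\le1+4\eta$ and $V^\star\le\frac13$, and choose $\eta=\min\{\frac14,\sqrt{SAL^3/K}\}$. Back in the original units,
$$\sum_{t\le\tau}c_t-KV^\star(s_{\rm init})\le\mathcal O\Big(B_\star\sqrt{SAKL^3}+B_\star S^2AL^3\Big). \tag{6}$$

**Step 3: Termination.** Let $z=eB_\star S^2AK/(c_{\min}\delta)$. Every step costs at least $c_{\min}$, so (6) implies $\tau\le C_2z\log^3(zT)$, where $C_2$ does not depend on $T$. Take $T=\lceil C_3z^2\rceil$, with the constant $C_3$ so large that this bound is less than $T$ for every $z\ge1$.

Then $\tau<T$, which means $T_K=\tau<\infty$. The left side of (6) is therefore $R_K$, and $L=\mathcal O(\iota)$. ∎

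## C Cost Perturbation for Zero-Cost SSPs

**Proof of Theorem 2.** We follow [2, 5]. Let $V^\star_\epsilon$ and $R_K^\epsilon$ be the optimal value and the regret under the perturbed costs. Running the original optimal policy shows that $V_\epsilon^\star(s_{\rm init})\le V^\star(s_{\rm init})+\epsilon T_\star$. The perturbation only raises costs, so $R_K\le R_K^\epsilon+K\epsilon T_\star$ on every trajectory. Theorem 1 bounds $R_K^\epsilon$, with $B_\epsilon$ and $\epsilon$ in place of $B_\star$ and $c_{\min}$. ∎

## D Dependence on the Minimum Cost

This example supports Remark 1 and is not used in the proofs above. Take one state and $K=B_\star=1$. One action loops at cost $c=c_{\min}$, and the other exits to the goal at cost $1$.

Until the exit is tried, its planned value is $1-2=-1$, and epochs begin after $n=2^i-1$ loops, for $i\ge0$. Let $\theta$ be the mass that the first loop candidate gives to $s_0$. By (2), the exit can be chosen only if $c-(1-\theta)-2\theta\ge-1$, that is, if $\theta\le c$.

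We have $\theta=1$ for $n=0$, and $\theta\sim\mathrm{Beta}(n_0/\kappa,n/\kappa)$ otherwise. Thus
$$\mathbb P(\theta\le c)\le c\,\mathbb E[1/\theta]=c\Big(1+\frac n{n_0-\kappa}\Big).$$
Exiting after $n$ loops gives regret $cn$. For any fixed $r>0$ and $\delta$, it follows that
$$\mathbb P(R_1\le r)\le c\sum_{n=2^i-1\le r/c}\Big(1+\frac n{n_0-\kappa}\Big).$$
The summands are $o(n)$ and the values of $n$ grow geometrically, so the right side tends to $0$ as $c\to0$. No high-probability regret bound for OPSRL-SSP can therefore depend on $S$, $A$, $K$, $B_\star$ and $\delta$ alone.
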